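# Higher Criticism Stops at a Gap: A Short Proof of the Feature Selection Guarantee for i-IF-Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

The i-IF-Learn algorithm of Ma, Wang and Fan tests features against pseudo-labels and chooses the cutoff by Higher Criticism. Their main theorem says that one such step keeps every influential feature and at most $O(\log^2p)$ others. The printed statement is false without conditions that their proof uses tacitly. We make these conditions explicit and give a short proof of all the conclusions, with the stated probabilities. The threshold is handled by two elementary inequalities and one binomial tail bound. The proof also replaces $\log^2p$ by $\log p$, both in the signal condition and in the number of false selections. The accompanying bound on the clustering error follows.

## 1 INTRODUCTION

Clustering $n$ points in $\mathbb R^p$ is difficult when the classes differ in only a few of many coordinates. One remedy is to start from rough labels, test each coordinate against them, and cluster again on the coordinates that pass. Ma, Wang and Fan (2026), cited below as MWF, build i-IF-Learn on this plan.

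Their main result, Theorem 3.1, assumes that every influential feature has signal at least $c_0\log^2p$ relative to the current labels. It concludes that the weight given to the labels is at least $1-p^{-2}$, with probability at least $1-p^{-2}$. It also concludes that, with probability at least $1-p^{-4}$, the selected set contains all influential features and at most $C_0\log^2p$ others.

This statement cannot be proved literally, as Appendix B shows. MWF's proof treats the labels as fixed, uses a different Higher Criticism denominator from the one displayed in their algorithm, and needs some size conditions. We prove the theorem in the setting of that proof. Section 3 lists each condition and where they use it.

### 1.1 Related Work

Donoho and Jin (2004) developed Higher Criticism as a test, and later as a selection rule (2008, 2009). Jin and Wang (2016) applied it to clustering. Klaus and Strimmer (2013) observed that, for well separated signals, the population threshold agrees with the boundary between the null and non-null classes. Moryoussef and Kipnis (2026) apply the rule to ANOVA $p$-values with known labels and obtain a phase transition for classification. Liu et al. (2022) screen with pseudo-labels that may depend on the data, using a fixed cutoff and a large constant signal-to-noise ratio per feature.

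The only earlier proof of MWF's theorem that we know is their own. We keep two of its ideas: the smallest $p$-value alone controls the weight, and the criterion should be compared with its value at the true number of signals. For clustering we use the projection form of $k$-means (Zha et al., 2001; Meilă, 2006).

### 1.2 Our Contribution

- **No missed features.** Away from the upper end of its search range, Higher Criticism can stop only before a gap longer than $1/(2p)$ between consecutive $p$-values. This deterministic fact has a two-line proof and also disposes of ties.
- **Few false selections.** Overshooting by $m$ places forces a single binomial count to be too large. This replaces MWF's separation event, uniform Bernstein bound, inversion into bounds on order statistics, and final polynomial comparison. That route gives failure probability $O(1/p)$, whereas ours gives the stated $p^{-4}$.
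- **Stronger conclusions.** Signal of order $\log p$ suffices. The number of false selections has a geometric tail, up to an error $3p^{-5}$.

### 1.3 Organization

Section 2 recalls the selection step, and Section 3 states the results. Section 4 discusses their scope. Appendix A contains the proofs. Appendix B contains counterexamples, on which the proofs do not depend.

## 2 ALGORITHM: ONE SELECTION STEP

The step receives a matrix $X\in\mathbb R^{n\times p}$ with columns $x_j$, labels $\hat\ell$ with $K$ nonempty groups, and the previously selected set $J\subset[p]$.

### 2.1 Screening Statistic

Let $\Pi_b$ and $\Pi_w$ be the between-group and within-group projections of the analysis of variance for $\hat\ell$. Their ranks are $K-1$ and $\nu=n-K$, and both annihilate constant vectors. The $F$-statistic of feature $j$ is
$$F_j=\frac{\nu}{K-1}\,\rho(x_j)^2,\qquad \rho(x)=\frac{\|\Pi_bx\|}{\|\Pi_wx\|}.$$
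Let $P_j$ be its $p$-value, and let $Q_j$ be the Kolmogorov–Smirnov $p$-value of $x_j$. As in MWF's proof, no empirical-null correction is applied. We use only that $Q_j$ is a function of $x_j$ and is uniform when the entries of $x_j$ are i.i.d. normal.

Put $r=|J|$, and order the $P_j$ with $j\in J$ as $P^J_{(1)}\le\dots\le P^J_{(r)}$. For a constant $c>0$, the weight $w$ is defined by
$$T=\max_{1\le k\le 2r/3}\frac{\sqrt r\,(k/r-P^J_{(k)})}{\sqrt{P^J_{(k)}(1-P^J_{(k)})}},\qquad p_1=1-\exp(-e^{c_r-b_rT}),\qquad w=1-\frac{p_1}{p_1+c}.$$
Here $b_r=\sqrt{2\log\log r}$ and $c_r=2\log\log r+\frac12\log\log\log r-\frac12\log(4\pi)$. These formulas require $r\ge3$.

Set $Z_j=\Phi^{-1}(1-P_j)$, $Y_j=\Phi^{-1}(1-Q_j)$ and $\omega=w/\sqrt{w^2+(1-w)^2}\in[w,1]$. The score and its $p$-value are
$$S_j=\omega Z_j+(1-\omega)Y_j,\qquad \pi_j=1-\Phi(S_j).$$

### 2.2 Feature Selection by Higher Criticism

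Order the $\pi_j$ increasingly and define
$$H(k)=\frac{k/p-\pi_{(k)}}{\sqrt{(k/p)(1-k/p)}}=\frac{k-p\pi_{(k)}}{g(k)},\qquad g(k)=\sqrt{k(p-k)}.\tag{1}$$
Let $\hat k$ maximize $H$ over the integers in $[\log p,\,p/2]$. The selected set is $\hat I=\{j:\pi_j\le\pi_{(\hat k)}\}$.

Criterion (1) is that of Donoho and Jin (2008), and it is the one MWF analyze. Their Section 2.3 prints the denominator $\sqrt{\pi_{(k)}(1-\pi_{(k)})}$ instead.

## 3 MODEL ASSUMPTIONS AND THEORETICAL GUARANTEE

The rows $X_i\sim N(\mu_0+\mu_{\ell_i},\Sigma)$ are independent, $\Sigma=\mathrm{diag}(\sigma_j^2)$, and $K\ge2$ is fixed. Let $M=\Sigma^{-1/2}[\mu_1,\dots,\mu_K]$ have rows $M_j$. The influential set is $I=\{j:M_j\ne0\}$, and the other features are called null. We write $s=|I|$ and assume $1\le s\le p/4$. MWF assume $s/p\to0$.

Up to a constant vector, $x_j/\sigma_j=\theta_j+\xi_j$. Here $\theta_j\in\mathbb R^n$ is the centered mean vector, which vanishes for null features, and the $\xi_j$ are independent standard normal vectors. With $n_k$ the size of group $k$ of $\hat\ell$, put
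$$U_j=\|\Pi_b\theta_j\|^2=\sum_{k=1}^K\frac1{n_k}\Big(\sum_{\hat\ell_i=k}\theta_{ij}\Big)^2,\qquad V_j=\|\Pi_w\theta_j\|^2.$$
This $U_j$ is the quantity computed in MWF's Appendix A.3. Their statement places the square inside the inner sum.

We assume the following.

- **(A1)** The labels $\hat\ell$ are fixed, or are independent of the noise and conditioned on.
- **(A2)** We have $\nu\ge30\log p$. For a constant $B$ and all $j$, we have $V_j\le B\nu$ and $\|\theta_j\|^2\le e^p$.
- **(A3)** The set $J$ meets $I$ and has at least three elements. It may depend on the data.

**Theorem 3.1.** *Assume (A1)–(A3) and*
$$\min_{j\in I}U_j\ge1000(1+B)\log p.\tag{2}$$
*The following hold for all sufficiently large $p$.*

*(a) With probability at least $1-p^{-4}$, we have $w\ge1-e^{-2p}$ and $I\subset\hat I$.*

*(b) If also $s\ge1000\log p$, then for every $0\le t\le p/5$,*
$$\mathbb P\big(I\subset\hat I,\ |\hat I\setminus I|\le t\big)\ge1-3p^{-5}-129e^{-t/128}.$$
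*In particular, $I\subset\hat I$ and $|\hat I\setminus I|\le1000\log p$ with probability at least $1-p^{-4}$.*

For any $c_0>0$, the condition $\min_{j\in I}U_j\ge c_0\log^2p$ implies (2) for large $p$. So the theorem gives every conclusion of MWF's Theorem 3.1. The table locates the conditions that their statement omits.

| Condition | Use in MWF's proof | Failure without it |
|---|---|---|
| $V_j\le B\nu$ and $\nu\gtrsim\log p$ | A.3, bounds on the denominators $D_1,D_0$ | Example 1 (for $V_j$) |
| (A3) | A.3, lower bound on $T$ | Example 2 |
| Denominator in (1) | A.2, Steps 2 and 3 | Example 3 |
| (A1) | A.3, chi-square laws for null features | Example 4 |
| $s\gtrsim\log p$ | A.2, Step 3 assumes $s\gg\log p$ | Example 5 |

The remaining condition $\|\theta_j\|^2\le e^p$ serves only to control the normal quantiles in $S_j$. MWF's Appendix A.3 in effect works with $\pi_j=wP_j+(1-w)Q_j$, and for that rule our proof does not need it.

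All of (A2) is automatic for large $p$ if the entries of $M$ are bounded, $n\le p$, and $U_j\ge c_0\log^2p$ on $I$. Indeed, $U_j+V_j=\|\theta_j\|^2=O(n)$ in that case. Also, the printed version of $U_j$ is at most $U_j+V_j/\min_kn_k$. Under (A2), the printed signal condition therefore implies (2) whenever $\min_kn_k\ge n/\log p$.

We also recover the error bound in MWF's Theorem 3.2, again in the setting of their proof. Suppose that $M$ has rank $d=K$, or that it has rank $d=K-1$ and $\sum_i\mu_{\ell_i}=0$. Let $\tau$ be its $d$-th singular value. Let $W$ consist of the columns in $\hat I$ of $(X-\mathbf 1\mu_0^\top)\Sigma^{-1/2}$. Let $\tilde\ell$ be an optimal $K$-means labeling of the rows of the matrix of its $d$ leading left singular vectors. Write $\mathrm{Err}$ for the fraction of wrong labels under the best permutation.

**Theorem 3.2.** *Assume the conditions of Theorem 3.1(b), that $(n+s)/\log p\to\infty$, and that each true class has at least $\beta n$ points for a constant $\beta>0$. With probability tending to one,*
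$$\mathrm{Err}(\tilde\ell,\ell)\le\frac{144K}{\beta^2}\cdot\frac{(\sqrt n+|\hat I|^{1/2})^2}{n\tau^2}.$$
*If moreover $\tau\gtrsim\sqrt s\min_{j\in I}\|M_j\|$, $\min_{j\in I}\|M_j\|\ge\log^2p/\sqrt n$ and $n=o(s\log^4p)$, then $\mathrm{Err}(\tilde\ell,\ell)\to0$ in probability.*

MWF's proof also takes such a lower bound on $\tau$ for granted. Their statement has no condition like $n=o(s\log^4p)$, but Example 6 shows that one is needed.

## 4 DISCUSSION

The selection guarantee rests on three facts. Influential features have tiny $F$-test $p$-values, null features have independent uniform ones, and the unsupervised part of the score barely moves them. Everything else follows from the shape of $g$.

Like MWF's argument, ours does not cover labels computed from the same noise, the empirical-null correction, or the Laplacian embedding. Example 4 shows that reusing the data can break the conclusion. Our examples use labels chosen for the purpose, so they do not settle what happens with the labels produced by IFPCA, MWF's default initialization.

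## A TECHNICAL DETAILS AND PROOFS

Throughout, $p$ is sufficiently large.

### A.1 Proof of Theorem 3.1

We use one deterministic lemma about $H$ and one lemma about a single column. They are proved in Sections A.2 and A.3.

**Lemma A.1.** *Let $\pi_1,\dots,\pi_p\in[0,1]$ be arbitrary.*

*(i) If $k+1\le p/2$ and $\pi_{(k+1)}-\pi_{(k)}\le1/(2p)$, then $H(k+1)>H(k)$.*

*(ii) Let $1\le s\le p/4$, $m\ge1$, $s+m\le p/2$ and $h=\min(m,\sqrt{ms})$. If $p\pi_{(s)}\le1/200$ and $H(s+m)\ge H(s)$, then $p\pi_{(s+m)}\le m-h/7+h/100$.*

**Lemma A.2.** *Assume (A1).*

*(i) If $0<y\le\nu$ and $U_j\ge30y(1+V_j/\nu)$, then $\mathbb P(P_j>\delta)\le\delta$ for $\delta=(2^{K/2}+2)e^{-y/4}$.*

*(ii) An event determined by $x_j$ that has probability $\alpha$ when $\theta_j=0$ has probability at most $e^{\|\theta_j\|^2/2}\sqrt\alpha$ in general.*

**Step 1: The score reduces to the $F$-test.** Define
$$\mathcal E=\{P_j\le p^{-6}\text{ for all }j\in I\}\cap\{|Y_j|,|Z_j|\le e^p\text{ for all }j\}.$$
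By Lemma A.2(i) with $y=30\log p$, each $j\in I$ violates the first condition with probability at most $p^{-6}$. When $\theta_j=0$, both $Y_j$ and $Z_j$ are standard normal. So by Lemma A.2(ii), each $j$ violates the second condition with probability at most $2\exp(e^p/2-e^{2p}/4)\le p^{-6}$. Hence $\mathbb P(\mathcal E^c)\le2p^{-5}$.

On $\mathcal E$, condition (A3) gives $P^J_{(1)}\le p^{-6}$. The term $k=1$ then gives $T\ge(p^{-1}-p^{-6})p^3\ge p^2/2$. Since $b_r\ge0.4$ and $c_r\le p$,
$$1-\omega\le1-w\le p_1/c\le c^{-1}e^{p-p^2/5}\le e^{-2p}.$$
As $\Phi$ is 1-Lipschitz, every feature satisfies
$$|\pi_j-P_j|\le(1-\omega)|Y_j-Z_j|\le2e^{-p}.\tag{3}$$
In particular, $\pi_j\le2p^{-6}$ for $j\in I$. For the rule $\pi_j=wP_j+(1-w)Q_j$, the bound $|\pi_j-P_j|\le2e^{-p}$ follows without any control of $Y_j$ and $Z_j$.

**Step 2: No influential feature is missed.** Work on $\mathcal E$. If $\hat k<\lfloor p/2\rfloor$, Lemma A.1(i) gives
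$$\pi_{(\hat k+1)}>\pi_{(\hat k)}+\frac1{2p}.$$
Thus $|\hat I|=\hat k$, and every unselected feature has $\pi_j>1/(2p)$. So $I\subset\hat I$.

If $\hat k=\lfloor p/2\rfloor$, some null feature is selected. Missing an influential feature would then force that null feature to have $P_j\le3p^{-6}$. The probability that any null feature does so is at most $3p^{-5}$. This proves (a).

**Step 3: A large overshoot is unlikely.** Now $s$ lies in the range over which $H$ is maximized. Suppose that $\mathcal E$ holds and $\hat k=s+m$ with $m\ge1$. At least $m$ of the first $\hat k$ features are null. Since $h\ge1$, Lemma A.1(ii) and (3) show that each of them satisfies
$$pP_j\le m-\frac h7+\frac h{100}+2pe^{-p}\le m(1-\eta),\qquad\eta=\frac h{8m}.$$
Let $N$ count the null features with $pP_j\le m(1-\eta)$. By (A1) the null $P_j$ are independent and uniform, so $N$ is binomial with mean at most $m(1-\eta)$. Markov's inequality for $(1-\eta)^{-N}$ gives
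$$\mathbb P(\mathcal E,\ \hat k=s+m)\le\mathbb P(N\ge m)\le\big(e^\eta(1-\eta)\big)^m\le e^{-m\eta^2/2}=e^{-\min(m,s)/128}.\tag{4}$$
Summing over $t<m\le p/2-s$,
$$\mathbb P(\mathcal E,\ \hat k>s+t)\le129e^{-t/128}+pe^{-s/128}\le129e^{-t/128}+p^{-5}.$$
On the rest of $\mathcal E$ we have $\hat k\le s+t<\lfloor p/2\rfloor$. Step 2 then gives $I\subset\hat I$ and $|\hat I\setminus I|=\hat k-s\le t$. This proves (b). ∎

### A.2 Proof of Lemma A.1

(i) The ratio $\gamma=g(k+1)/g(k)$ satisfies $1\le\gamma\le\sqrt{1+1/k}<1+1/(2k)$. With $a=k-p\pi_{(k)}\le k$,
$$\gamma a\le a+(\gamma-1)k<a+\tfrac12\le k+1-p\pi_{(k+1)}.$$
Divide by $g(k+1)$.

(ii) Both $h/s$ and $(h/s)^2$ are at most $m/s$, and $\frac27+\frac1{49}<\frac13$. Therefore
$$\frac{g(s+m)^2}{g(s)^2}=1+\frac ms\cdot\frac{p-2s-m}{p-s}\ge1+\frac m{3s}\ge\Big(1+\frac h{7s}\Big)^2.$$
Since $h\ge1$, the inequality $H(s+m)\ge H(s)$ now gives
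$$s+m-p\pi_{(s+m)}\ge\Big(s-\frac1{200}\Big)\Big(1+\frac h{7s}\Big)\ge s+\frac h7-\frac h{100}.\qquad∎$$

### A.3 Proof of Lemma A.2

(i) Let
$$G=\{\xi:\ \|\Pi_b\xi\|^2\le y,\ \ \nu/4\le\|\Pi_w\xi\|^2\le4\nu\}.$$
Apply Markov's inequality with $\mathbb Ee^{\lambda\chi^2_q}=(1-2\lambda)^{-q/2}$ at $\lambda=1/4$ and $\lambda=-1$. A standard normal vector falls outside $G$ with probability at most
$$2^{K/2}e^{-y/4}+2^{\nu/2}e^{-\nu}+3^{-\nu/2}e^{\nu/4}\le\delta.$$
For $\xi,\xi'\in G$, the triangle inequality gives
$$\rho(\theta_j+\xi)\ge\frac{\sqrt{U_j}-\sqrt y}{\sqrt{V_j}+2\sqrt\nu}>2\sqrt{y/\nu}\ge\rho(\xi').$$
The middle step uses $(5+2v)^2\le29(1+v^2)$ with $v=\sqrt{V_j/\nu}$. So when $\xi_j\in G$, an independent null sample can reach the observed statistic only by falling outside $G$. Hence $P_j\le\delta$ on that event.

(ii) The likelihood ratio of $N(\theta_j,\mathrm{Id})$ to $N(0,\mathrm{Id})$ has second moment $e^{\|\theta_j\|^2}$ under the latter law. Apply Cauchy–Schwarz. ∎

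### A.4 Proof of Theorem 3.2

Write $W=A+E$, where $A$ holds the means and $E$ the noise of the selected columns.

**Step 1: The selected noise is small.** An $a\times b$ matrix of independent standard normal entries has operator norm above $\sqrt a+\sqrt b+u$ with probability at most $e^{-u^2/2}$, for every $u>0$ (Davidson and Szarek, 2001, Theorem II.13).

Take $t=\min\{(n+s)/\log p,\ p/5\}$ in Theorem 3.1(b). With probability tending to one, $\hat I$ is $I$ together with at most $t$ null features. There are at most $p^t\le e^{n+s}$ such sets. A union bound with $u=2\sqrt{n+s}$ gives
$$\|E\|\le3(\sqrt n+|\hat I|^{1/2})$$
with probability tending to one. We work on these events. Since $I\subset\hat I$, the matrix $A$ has rank $d$, and its $d$-th singular value is at least $\tau\sqrt{\beta n}$.

**Step 2: The projections are close.** Let $\Pi_A$ project onto the column space of $A$, and $\hat\Pi$ onto the span of the $d$ leading left singular vectors of $W$. For a labeling $\ell'$, let $\Pi_{\ell'}$ project onto the vectors constant on its groups. Write $\Pi^\perp=\mathrm{Id}-\Pi$.

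By the Eckart–Young theorem, $\hat\Pi W$ is a best rank-$d$ approximation of $W$ in operator norm. Thus $\|\hat\Pi^\perp W\|\le\|E\|$ and $\|\hat\Pi^\perp A\|\le2\|E\|$. Since the two projections have equal rank and $\Pi_A=AA^+$,
$$\Delta:=\|\Pi_A^\perp\hat\Pi\|_F=\|\hat\Pi^\perp\Pi_A\|_F\le\frac{2\sqrt K\,\|E\|}{\tau\sqrt{\beta n}}.$$
The $K$-means cost of $\ell'$ is $\|\Pi_{\ell'}^\perp\hat\Pi\|_F^2$. Also, $\Pi_\ell-\Pi_A$ is either zero or the projection onto constants. Optimality gives $\|\Pi_{\tilde\ell}^\perp\hat\Pi\|_F\le\|\Pi_\ell^\perp\hat\Pi\|_F\le\Delta$, and hence
$$\|\Pi_{\tilde\ell}^\perp\Pi_\ell\|_F=\|\Pi_{\tilde\ell}^\perp\Pi_A\|_F\le\|\Pi_{\tilde\ell}^\perp\hat\Pi\|_F+\|\hat\Pi^\perp\Pi_A\|_F\le2\Delta.$$

**Step 3: Counting errors.** Let $N_{kl}$ count the points of true class $k$ in the nonempty cluster $l$ of $\tilde\ell$, with margins $N_{k\cdot}$ and $N_{\cdot l}$. Then
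$$4\Delta^2\ge\|\Pi_{\tilde\ell}^\perp\Pi_\ell\|_F^2=\sum_{k,l}\frac{N_{kl}}{N_{k\cdot}}\Big(1-\frac{N_{kl}}{N_{\cdot l}}\Big)\ge\frac1n\sum_l\big(N_{\cdot l}-\max_kN_{kl}\big).$$
The right side is the error made by naming each cluster after its most frequent class. If it is below $\beta$, every class is named, so the naming is a permutation. Otherwise $\mathrm{Err}\le1\le4\Delta^2/\beta$. In both cases $\mathrm{Err}\le4\Delta^2/\beta$, which gives the stated bound. Under the further conditions, this bound is $O\big((n+s)/(s\log^4p)\big)=o(1)$. ∎

## B COUNTEREXAMPLES

Take $K=2$, $n=4\lceil\sqrt p\rceil$ and $X_{ij}=\kappa_j\ell_i+\xi_{ij}$, with $\kappa_j=0$ outside $I$. Unless stated otherwise, $\ell\in\{\pm1\}^n$ is balanced, $\hat\ell=\ell$, $J=I$, $s=\lceil\log^2p\rceil$, and $\kappa_j=1$ on $I$. Every example has $\min_{j\in I}U_j\ge\log^2p$. Assertions about random quantities hold with probability tending to one unless a probability is given.

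**Example 1: Large within-group variation.** Let $\kappa_j=n$ on $I$, and let $\hat\ell$ be balanced with $\langle\hat\ell,\ell\rangle=4$. Then $U_j=16n$, and the printed version of $U_j$ equals $2n^2$. But $V_j=n^3-16n$, so $\max_{j\in I}F_j=O(1/n)$ and $\min_{j\in I}P_j\to1$. Hence $T\le0$ and $w\to c/(1+c)$. This refutes the printed theorem under either reading of $U_j$.

**Example 2: An uninformative previous set.** Let $J$ consist of three fixed null features. With probability $1/27$, all three $p$-values exceed $2/3$. Then $T\le0$, and $w$ is bounded away from one.

**Example 3: The printed denominator.** Lower one coefficient to $\kappa_j=\log p/\sqrt n$. By Lemma A.2(i) with $y=n/30$, the other $s-1$ influential features have $P_j\le4e^{-n/120}$. By Lemma A.2(ii), all remaining features have $P_j\ge e^{-2\log^2p}$.

Using (3), the printed criterion is at least $e^{n/240}/p$ at $k=s-1$. For $k\ge s$ it is at most $\pi_{(k)}^{-1/2}\le2e^{\log^2p}$. So the maximizer is below $s$, and the weak feature is missed.

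**Example 4: Labels that reuse the noise.** Let $\kappa_j=1/s$ on $I$. Let $J$ be $I$ together with $\lceil\log^3p\rceil$ fixed null features, and set $\hat\ell_i=\mathrm{sign}\sum_{j\in J}X_{ij}$. For $j\in J$,
$$\mathbb E\,\hat\ell_i\ell_i=2\Phi(r^{-1/2})-1\asymp r^{-1/2},\qquad \mathbb E\,\hat\ell_i\xi_{ij}=2r^{-1/2}\Phi'(r^{-1/2})\asymp r^{-1/2}.$$
The averages over $i$ of these products, and of $\hat\ell_i$, lie within $O(\sqrt{\log p/n})$ of their means. Thus $U_j\asymp n/(rs^2)$ on $I$, and $F_j\asymp n/r$ on all of $J$. In particular, $P_j\le p^{-6}$ on $J$.

As in Step 1 of Section A.1, $1-\omega\le e^{-2p}$. The $Y_j$ do not involve $\hat\ell$, so $Y_j\ge-e^p$ still holds. Hence $\pi_j\le1/(2p)$ on $J$. By Lemma A.1(i), either $J\subset\hat I$ or $\hat k=\lfloor p/2\rfloor$. In both cases $|\hat I\setminus I|\ge\log^3p$.

**Example 5: Too few influential features.** Let $s=1$, and let $J\supset I$ have three elements. Fix $C_0$ and put $k_0=\lceil C_0\log^2p\rceil+1$. Let $u_1<u_2<\cdots$ be the ordered null $P_j$. By Markov's inequality and the binomial bound used in (4), with probability at least $1/3$,
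$$u_{k_0}\le2k_0/p\qquad\text{and}\qquad m-pu_m\le\tfrac12\sqrt{m\log p}\quad\text{for all }m\le k_0.$$
On $\mathcal E$ we have $\pi_{(k)}\ge u_{k-1}-2e^{-p}$. So these inequalities give $\sqrt p\,H(k)\le(\frac12+o(1))\sqrt{\log p}$ for $\log p\le k\le k_0$.

Given such $u_1,\dots,u_{k_0}$, the number of other null $P_j$ below $1/4$ is binomial, with $p-1-k_0$ trials and success probability $1/4-O(k_0/p)$. By Stirling's formula, it reaches $k_1=\lceil p/4+\frac12\sqrt{p\log p}\rceil$ with probability $p^{-2/3+o(1)}$. On $\mathcal E$ this gives $\sqrt p\,H(k_1)\ge(1-o(1))\sqrt{\log p}$, so $\hat k>k_0$. Therefore
$$\mathbb P\big(|\hat I\setminus I|>C_0\log^2p\big)\ge p^{-2/3+o(1)}-2p^{-5}\gg p^{-4}.$$

**Example 6: Selection without consistent clustering.** Let the $\ell_i$ be independent uniform signs, and obtain $\hat\ell$ by flipping each independently with probability $1/4$. Take $\kappa_j=\kappa=\log^2p/\sqrt n$ on $I$, so that $U_j\sim\frac14\log^4p$. Given $X$ and $\hat\ell$, the true labels are independent, with log-odds
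$$\hat\ell_i\log3+2\kappa\sum_{j\in I}X_{ij}=\pm\log3+o(1)$$
uniformly in $i$. Every estimator therefore has $\mathrm{Err}\ge1/4-o(1)$.
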